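\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\KL}{\mathrm D_{\mathrm{KL}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\noindent\emph{Proof.} See Appendix~\ref{#1}.\medskip}

\title{Scale-adaptive non-partitioned e-detectors\\ with second-order optimal delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider detecting a change, at an unknown time $T$, between two unknown laws $P$ and $Q$. Saha and Ramdas bounded the delay to first order for a fixed pair, under a local compactness condition on the model. We construct one distribution-free detector whose guarantees remain sharp as $I=\KL(Q\|P)$ tends to zero. For late changes its delay is at most $(1+o_\PP(1))B/I$, where $B=\log(AI)$ at average run length $A$, and $B\sim\log(1/\alpha)+\log(TI)+\log\log T$ at false-alarm probability $\alpha$. The level $\alpha$ may stay fixed. The bound holds for every fixed pair with $0<I<\infty$, and uniformly over parametric and nonparametric sets containing arbitrarily small changes. Under a smoothness condition, whose exponent is sharp, we also obtain the Gaussian second-order term and the cost of learning $P$. This cost is negligible precisely when $TI\gg B^{3/2}$. Lower bounds, averaged over the changepoint, match at both orders.
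\end{abstract}

\section{Introduction}

Let $\cP$ be any class of Borel probability laws on a Polish space $\mathcal X$. Independent observations arrive one at a time, with
\[
X_1,\dots,X_T\sim P,\qquad X_{T+1},X_{T+2},\dots\sim Q .
\]
The time $T$ and the distinct laws $P,Q\in\cP$ are unknown. When there is no change, the stream is i.i.d.\ from an unknown $R\in\cP$. Saha and Ramdas \cite{SR} call this the \underline{non-partitioned} sequential change detection (SCD) problem.

Their main result \cite[Theorem 6.13]{SR} concerns detectors that sum restarted e-processes with weights $w_s$ and stop at a threshold $A$. It assumes that $\cP$ has a countable local REGROW witness basis, which requires $\cP$ to be locally weakly compact. For a fixed pair with $I=\KL(Q\|P)\in(0,\infty)$ and a late enough change, it gives an alarm time $\tau$ with
\begin{equation}\label{eq:old}
\tau-T\le(1+o_\PP(1))\,\frac{\log(A/w_{T+1})}{I}\qquad(A\to\infty).
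\end{equation}
Bhattacharyya and Ramdas \cite{BR} have since obtained first-order optimal delays for each fixed pair with no condition on the class.

These statements leave two questions open: what is the optimal delay when the change is small, and what is the next term in \eqref{eq:old}? This paper shows that the numerator should be
\begin{equation}\label{eq:B}
B:=\log\frac{AI}{w_T},
\end{equation}
which can be smaller by an unbounded factor, and determines the delay to within $o(\sqrt B/I)$.

The gain comes from pooling. A change of information $I$ can be located only to within about $1/I$ observations, so that many starting times can put their weights on one common test. For this to help, the test must not pay the usual mixture penalty, which is logarithmic in its sample size. We use a two-sample e-value whose penalty is logarithmic in the observed evidence instead.

\subsection{Performance metrics}

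Write $\PP_R^\infty$ for the no-change law and $\PP_{P,Q}^T$ for the change law, and let $\cF_t=\sigma(X_1,\dots,X_t)$.

\paragraph{False alarms.}
A stopping time $\tau$ has probability of false alarm (PFA) at most $\alpha$ if $\PP_R^\infty(\tau<\infty)\le\alpha$ for all $R\in\cP$. It has average run length (ARL) at least $A$ if $\E_R^\infty\tau\ge A$ for all $R\in\cP$. As in \cite{SR}, the ARL lower bounds assume the local guarantee
\begin{equation}\label{eq:local}
\PP_R^\infty(\tau\le t)\le t/A\qquad(R\in\cP,\ t\ge1).
\end{equation}

\paragraph{Delay.}
We study the distribution of $\tau-T$ and the conditional average detection delay $\mathrm{CADD}=\E_{P,Q}^T[\tau-T\mid\tau>T]$. When $0<I<\infty$, put
\[
r=\frac{dQ}{dP},\qquad \chi^2=\E_P(r-1)^2,\qquad \sigma^2=\frac{\Var_Q(\log r)}{I}.
\]
The standard normal distribution function is $\Phi$.

\paragraph{Asymptotic regime.}
Limits are taken along sequences in which all of $P,Q,T,A,w$ may vary; the index is suppressed. A \emph{late-change sequence} is one with
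\begin{equation}\label{eq:late}
B\to\infty,\qquad TI/B\to\infty .
\end{equation}
For a fixed pair, $A\to\infty$, and the constant or canonical weights of \cite{SR}, this is their condition $T/\log A\to\infty$.

\subsection{Background and related works}

\paragraph{E-detectors.}
A nonnegative adapted process $D$ is an e-detector \cite{SRR} if $\E_R^\infty D_\tau\le\E_R^\infty\tau$ for all $R\in\cP$ and all stopping times $\tau$. Its crossing time of level $A$ has ARL at least $A$ and satisfies \eqref{eq:local}. For partitioned problems, Ramdas \cite{R} characterizes the attainable first-order delays at fixed alternatives, and shows that ARL control alone does not support the converse.

\paragraph{Non-partitioned SCD.}
The closest works are \cite{SR} and \cite{BR}. The conformal detectors of \cite{BR} attain $\log T/I$ under PFA control and $\log A/I$ under ARL control, for any fixed pair with $0<I<\infty$. For sub-Gaussian mean shifts, \cite{Yu} gives delays of order $\log(T/\alpha)$ over the squared shift. Lai \cite{Lai} proved lower bounds by a change of measure over many windows, and we use his method; see also \cite{SR,LPO}.

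\paragraph{Small changes and multiple scales.}
For known laws, the form $\log(AI)/I$ appears in Shiryaev's Brownian solution \cite{Shi}, and asymptotic normality of passage times is classical \cite{Sie}. Scale-dependent calibration and sparse grids of windows come from offline multiscale testing \cite{DS,CW}. Iterated-logarithm costs are known in sequential testing \cite{Far} and offline changepoint testing \cite{Ver}.

\paragraph{Two-sample tests.}
Our basic statistic is Gutman's \cite{Gut}; its fixed-sample second-order behavior on finite alphabets is studied in \cite{ZTM}. We calibrate it by Agrawal's reduction of the multinomial to the binomial \cite{Agr}. Binning was used for SCD with a known pre-change law in \cite{LTV}.

\subsection{Contributions}
\begin{itemize}
\item We give explicit e-processes, valid for every class $\cP$, with a finite-sample delay bound for every pair of laws (Theorem~\ref{thm:finite}).
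\item We prove the bound $B/I$ uniformly over sets of pairs containing arbitrarily small changes, and in expectation under ARL control (Theorem~\ref{thm:first}).
\item We obtain the second-order term, including the effect of a finite pre-change sample (Theorem~\ref{thm:second}). This sharpens \eqref{eq:old} even for a fixed smooth pair.
\item We prove lower bounds at both orders, and show that the smoothness exponent cannot be relaxed (Section~\ref{sec:lower}).
\end{itemize}
Section~\ref{sec:method} defines the detector, and Sections~\ref{sec:gauss} and~\ref{sec:bounded} illustrate the results. The general upper and lower bounds follow in Sections~\ref{sec:upper} and~\ref{sec:lower}. The appendices contain the proofs.

\section{Method}\label{sec:method}

Fix Borel partitions $\Pi_1,\Pi_2,\dots$ of $\mathcal X$ that together generate the Borel $\sigma$-field, such that $\Pi_{k+1}$ refines $\Pi_k$ and $\Pi_k$ has at most $k$ cells. Write $S|_k$ for the vector of cell probabilities of a law $S$.

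\subsection{A two-window e-value}

Let $U,U'$ be disjoint sets of times, of sizes $m,n\ge1$, and let $\hat P,\hat Q$ be the empirical laws of the corresponding observations. Define
\[
G_k=\min_S\bigl\{m\KL(\hat P|_k\,\|\,S)+n\KL(\hat Q|_k\,\|\,S)\bigr\},
\qquad
E(U,U')=\sum_{k\ge1}\frac{e^{G_k}}{(4+4G_k)^{2k}} .
\]
The minimum is over probability vectors and is attained by the pooled frequencies.

\begin{lemma}\label{lem:evalue}
For every law $R$ and all window sizes, $\E_R^\infty E(U,U')\le1$.
\end{lemma}
\pf{app:valid}

\subsection{SR-style detectors for ARL and PFA control}

Given a start $s$ and integers $j\ge0$ and $a,b\ge1$, set $\Delta=2^j$ and round $s$ up to $u=\Delta\lceil s/\Delta\rceil$. Consider the windows
\begin{equation}\label{eq:windows}
U=(u,\,u+a\Delta],\qquad U'=(u+(a+1)\Delta,\,u+(a+b+1)\Delta].
\end{equation}
The block between them is left out because it may straddle the change. Let $E^{j,a,b}_{s:t}$ equal $E(U,U')$ if $\max U'\le t$, and zero otherwise. With $\nu_i=1/(i(i+1))$, put $M_{s:t}=1$ for $t<s$ and
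\[
M_{s:t}=\frac12+\frac12\sum_{j=0}^{\lfloor\log_2s\rfloor}\ \sum_{a,b\ge1}
\nu_{\lfloor\log_2s\rfloor-j+1}\,\nu_a\nu_b\,E^{j,a,b}_{s:t}\qquad(t\ge s).
\]
For nonincreasing weights $w_s\in(0,1]$ and $A>1$, the detector is
\begin{equation}\label{eq:detector}
D_t=\sum_{s=1}^tw_sM_{s:t},\qquad\tau=\inf\{t\ge1:D_t\ge A\}.
\end{equation}
The \emph{ARL detector} takes $w\equiv1$. The \emph{PFA detector} takes $A=1/\alpha$ and weights that sum to one, with $w_s\propto1/[s\log(es)\{\log\log(e^es)\}^2]$. The boundary \eqref{eq:B} is then, respectively,
\begin{equation}\label{eq:twoB}
B=\log(AI)\quad\text{and}\quad
B=\log\frac1\alpha+\log(TI)+\log\log T+O(\log\log\log T).
\end{equation}

\begin{theorem}[Validity]\label{thm:valid}
Under every i.i.d.\ law, $M_{s:t}$ is an $s$-delay e-process: $\E_R^\infty[M_{s:\tau'}\mid\cF_{s-1}]\le1$ for every stopping time $\tau'$. If $w\equiv1$, then $D$ is an e-detector, and $\tau$ has ARL at least $A$ and satisfies \eqref{eq:local}. If $\sum_sw_s\le1$, then $\tau$ has PFA at most $1/A$.
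\end{theorem}
\pf{app:valid}

Thus \eqref{eq:detector} has the form used in \cite{SR}. Their infimum over candidate null laws disappears, since the same process serves every candidate.

\section{Example 1: Gaussian mean change}\label{sec:gauss}

For $l\ge1$, cut $\mathbb R$ at the multiples of $2^{-l}$ in $[-l,l]$. Let $\Pi_k$ be the finest of these partitions with at most $k$ cells, or the trivial partition if there is none.

\begin{corollary}\label{cor:gauss}
Let $P$ and $Q$ be unit-variance Gaussians with distinct means in a fixed bounded interval, so that $\sigma^2=2$ and $\chi^2=e^{2I}-1$. Along every late-change sequence, for all $z\in\mathbb R$ and $\eps>0$,
\begin{equation}\label{eq:expansion}
\liminf\PP_{P,Q}^T\left(I(\tau-T)\le B+z\sigma\sqrt B+(1+\eps)\frac{\chi^2}{2I}\cdot\frac{B^2}{TI}\right)\ge\Phi(z).
\end{equation}
\end{corollary}
\pf{app:examples}

The table compares $B$, to first order, with the value that the fixed-pair formula \eqref{eq:old} would suggest. Here $0<\kappa<1$.
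\begin{center}
\begin{tabular}{llcc}
\toprule
Control & Size of change & Numerator in \eqref{eq:old} & $B$\\
\midrule
ARL & $I=A^{-\kappa}$ & $\log A$ & $(1-\kappa)\log A$\\
PFA, fixed $\alpha$ & $I=T^{-\kappa}$ & $\log T$ & $(1-\kappa)\log T$\\
PFA, fixed $\alpha$ & $I=(\log T)^\kappa/T$ & $\log T$ & $(1+\kappa)\log\log T$\\
\bottomrule
\end{tabular}
\end{center}

\section{Example 2: Bounded observations}\label{sec:bounded}

Let $\mathcal X=[0,1]$, and let $\Pi_k$ consist of $2^{\lfloor\log_2k\rfloor}$ equal intervals. Here only the likelihood ratio is restricted; $P$ is arbitrary.

\begin{corollary}\label{cor:bounded}
Fix $C\ge1$ and $\gamma>1$. The bound \eqref{eq:expansion} holds along every late-change sequence for which
\[
1/C\le r\le C,\qquad |r(x)-r(y)|\le C\sqrt I\,|x-y|^{\gamma/2}\quad(x,y\in[0,1]).
\]
\end{corollary}
\pf{app:examples}

\section{Detection delay upper bounds for general $\cP$}\label{sec:upper}

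\subsection{A finite-sample bound}

For $m,n>0$, let $R_{m,n}=(mP+nQ)/(m+n)$ and
\begin{equation}\label{eq:J}
J(m,n)=\min_R\{m\KL(P\|R)+n\KL(Q\|R)\}.
\end{equation}
The minimum is over all laws and is attained at $R_{m,n}$. Hence $J$ is concave, nondecreasing in each argument, and homogeneous of degree one.

For integers $m,n$, let $\Lambda(m,n)$ be the log-likelihood ratio of $P^m\otimes Q^n$ to $R_{m,n}^{m+n}$, evaluated at a sample from $P^m\otimes Q^n$. Its mean is $J(m,n)$. Define $J_k$ and $\Lambda_k$ in the same way from $P|_k$, $Q|_k$ and the cell labels of the same sample.

\begin{theorem}[Finite-sample delay bound]\label{thm:finite}
Let $P,Q$ be arbitrary, $k\ge1$, $\Delta\in\{1,2,4,\dots\}$, and let $4\Delta\le d\le m\le T$ be integers. Put $m'=\Delta(\lfloor m/\Delta\rfloor-2)$, $d'=\Delta(\lfloor d/\Delta\rfloor-1)$, $K=(m'+d')/\min(m',d')$, and
\[
\beta=\log^+\frac{2A}{w_T\Delta}+2\log\log_2\frac{4T}\Delta+4\log\frac m\Delta,
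\qquad\beta_k=\beta+4k\log(4\beta+4k).
\]
Then, for every $\lambda\in(0,1)$,
\[
\PP_{P,Q}^T(\tau>T+d)\le\PP\bigl(\Lambda_k(m',d')<\beta_k\bigr)
\le\exp\bigl\{\lambda\beta_k-\lambda(1-\lambda)K^{-\lambda}J_k(m',d')\bigr\}.
\]
\end{theorem}
\pf{app:finite}

The parameters $k,\Delta,m,\lambda$ belong to the analysis; the detector does not depend on them.

\subsection{A first-order bound, uniform in the size of the change}

Define
\[
I_k=\KL(Q|_k\,\|\,P|_k),\qquad I_k^\circ=\KL\Bigl(Q|_k\,\Big\|\,\frac{kP|_k+Q|_k}{k+1}\Bigr).
\]
By data processing and convexity, both are nondecreasing in $k$ and $I_k^\circ\le I_k$. Relative entropy converges along increasing $\sigma$-fields \cite[Theorem 21]{vEH}, so $I_k\uparrow I$.

\begin{definition}
A set $\cK$ of pairs $(P,Q)$ with $0<I<\infty$ is \emph{resolvable} if $\inf_{\cK}I_k^\circ/I\to1$ as $k\to\infty$.
\end{definition}

Since $I_k^\circ\le\log(k+1)$, the information $I$ is bounded above on a resolvable set. It need not be bounded away from zero.

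\begin{proposition}\label{prop:res}
For any partitions as in Section~\ref{sec:method}, the following sets are resolvable:
\begin{enumerate}
\item[(a)] any single pair with $0<I<\infty$;
\item[(b)] all pairs of distinct members of a minimal exponential family whose natural parameters lie in a compact subset of the interior of the natural parameter space;
\item[(c)] for fixed $P$, all pairs with $r=1+\delta h\ge0$, where $0<\delta\le1$ and $h$ ranges over a compact subset of $\{h\in L^2(P):\E_Ph=0,\ \E_Ph^2=1\}$.
\end{enumerate}
\end{proposition}
\pf{app:examples}

\begin{theorem}[Uniform late-change delay bound]\label{thm:first}
Along every late-change sequence with pairs in a resolvable set, and for every $\eps>0$,
\[
\PP_{P,Q}^T\bigl(\tau-T\le(1+\eps)B/I\bigr)\to1 .
\]
The ARL detector also satisfies $\E_{P,Q}^T(\tau-T)^+\le(1+o(1))\log(AI)/I$. Its CADD obeys the same bound if $T/A\to0$.
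\end{theorem}
\pf{app:first}

For a fixed pair, $B\le\log(A/w_{T+1})+O(1)$. Case (a) therefore recovers \eqref{eq:old} under \eqref{eq:late}, with no assumption on $\cP$.

\subsection{A second-order bound}

\begin{definition}
For $\gamma>0$, a set of pairs with $0<I<\infty$ is \emph{$\gamma$-smooth} if, for one constant $C$, all its members satisfy
\[
\chi^2\le CI,\qquad\sigma^2\ge1/C,\qquad I-I_k\le Ck^{-\gamma}I\quad(k\ge1).
\]
\end{definition}

Such a set is resolvable, because $\log(1+x)\le x$ gives $I_k^\circ\ge I_k-\chi^2/(k+1)$.

\begin{theorem}[Second-order delay bound]\label{thm:second}
Consider a late-change sequence with pairs in a $\gamma$-smooth set. Eventually the equation $J(T,d_*)=B$ has a unique solution, and $d_*\sim B/I$. For $z\in\mathbb R$, put
\begin{equation}\label{eq:dz}
d_z=\bigl\lfloor d_*+z\sigma\sqrt B/I\bigr\rfloor .
\end{equation}
If $\gamma>1$, then
\[
\liminf\PP_{P,Q}^T(\tau\le T+d_z)\ge\Phi(z).
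\]
Moreover $0\le Id_*-B=O(B^2/(TI))$. If also $\E_P|r-1|^3=O(I)$, then
\begin{equation}\label{eq:dstar}
Id_*=B+(1+o(1))\frac{\chi^2}{2I}\cdot\frac{B^2}{TI}.
\end{equation}
\end{theorem}
\pf{app:second}

The last term of \eqref{eq:dstar} is the cost of learning $P$. Since $I\le\chi^2\le CI$, it is negligible beside the fluctuation $\sqrt B$ if and only if $TI/B^{3/2}\to\infty$.

\section{Detection-delay lower bounds}\label{sec:lower}

A rule can spend its whole false-alarm budget on one changepoint and do better there. The lower bounds therefore average over changepoints. In the next two theorems, the competing rule $\tau'$ may depend on the laws involved.

Let $\tau'$ satisfy \eqref{eq:local} and put $B_0=\log(AI)$, or let it have PFA at most $\alpha$ and put $B_0=\log(TI/\alpha)$. Under $\overline\PP$, draw $T'$ uniformly from the integers in $(T-T/B_0,T]$, and then draw the data from $\PP_{P,Q}^{T'}$.

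\begin{theorem}[Lower bounds at both orders]\label{thm:lower}
Suppose that $P,Q\in\cP$, $B_0\to\infty$ and $TI/B_0\to\infty$.
\begin{enumerate}
\item[(a)] If the pairs lie in a resolvable set, then for every $\eps\in(0,1)$,
\[
\overline\PP\bigl(T'<\tau'\le T'+(1-\eps)B_0/I\bigr)\to0 .
\]
\item[(b)] Let the pairs lie in a $\gamma$-smooth set, and define $d_z$ with $B_0$ in place of $B$. If $\cP$ contains all mixtures of $P$ and $Q$, or if $TI/B_0^{3/2}\to\infty$, then
\[
\limsup\overline\PP(T'<\tau'\le T'+d_z)\le\Phi(z).
\]
\end{enumerate}
\end{theorem}

Under ARL control $B_0=B$, so these bounds match Theorems~\ref{thm:first} and~\ref{thm:second}. (Replacing $T$ by $T'$ moves $d_*$ by only $O(1/I)$, by homogeneity of $J$ and \eqref{eq:slope} below.) Under PFA control, $B$ exceeds $B_0$ by about $\log\log T$. The next theorem shows that this term is also necessary, with coefficient one.

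\begin{theorem}[The iterated logarithm is necessary]\label{thm:loglog}
Let $N\to\infty$, let $P\in\cP$, and let $\tau'$ have PFA at most $\alpha$, where $\alpha$ may be fixed or depend on $N$. For $N\le j<2N$, take pairs $(P,Q_j)$ in a fixed resolvable set, and put
\[
I(j)=\KL(Q_j\|P),\qquad B_j=\log(1/\alpha)+\log(2^jI(j))+\log j .
\]
Assume $2^jI(j)\ge\max(1,B_j)$. Draw $j$ uniformly, then $T$ uniformly from the integers in $[2^j,2^{j+1})$, and then the data from $\PP^T_{P,Q_j}$. For every $\eps\in(0,1)$,
\[
\PP\bigl(0<I(j)(\tau'-T)\le(1-\eps)B_j\bigr)\to0 .
\]
If the set is $\gamma$-smooth and $\sigma_j$ is the value of $\sigma$ for $(P,Q_j)$, then also
\[
\limsup\PP\bigl(0<I(j)(\tau'-T)\le B_j+z\sigma_j\sqrt{B_j}\bigr)\le\Phi(z).
\]
\end{theorem}

By \eqref{eq:twoB}, the PFA detector has $B=B_j+O(\log B_j)$ in this setting. For late changes it therefore attains the first bound. It attains the second when $\gamma>1$ and $TI/B^{3/2}\to\infty$.

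Finally, no rule satisfying \eqref{eq:local} extends Theorem~\ref{thm:second} to $\gamma=1$.

\begin{proposition}[The smoothness exponent is sharp]\label{prop:sharp}
Let $\cP$ be all laws on $[0,1]$, with the partitions of Section~\ref{sec:bounded}. Let $A\to\infty$ and $T/(\log A)^{3/2}\to\infty$, and fix $z$. For any rules $\tau'$ satisfying \eqref{eq:local}, there is a sequence of pairs in a $1$-smooth set, with $I$ bounded away from zero, such that
\[
\limsup\overline\PP(T'<\tau'\le T'+d_z)<\Phi(z).
\]
\end{proposition}

These three results are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

One family of restarted e-processes attains the optimal late-change delay for fixed and for vanishing changes, under both false-alarm criteria. For smooth changes with $TI\gg B^{3/2}$, it matches a rule that knows $P$ and $Q$ to second order.

Three limits should be noted. Resolvability is sufficient for uniformity, and we do not claim that it is necessary. The learning cost in \eqref{eq:dstar} is shown to be unavoidable only when $\cP$ contains the mixtures of $P$ and $Q$ and, under PFA control, when $\log\log T=o(\sqrt B)$. The constants and the computational cost of the detector have not been optimized.

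\begin{thebibliography}{99}\small
\bibitem{Agr} R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{BR} S. Bhattacharyya and A. Ramdas. Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.
\bibitem{CW} H. P. Chan and G. Walther. Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23, 2013.
\bibitem{DS} L. D\"umbgen and V. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 2001.
\bibitem{Far} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem{Gut} M. Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. \emph{IEEE Trans. Inform. Theory} 35, 1989.
\bibitem{Lai} T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} 44, 1998.
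\bibitem{LTV} T. S. Lau, W. P. Tay and V. V. Veeravalli. A binning approach to quickest change detection with unknown post-change distribution. arXiv:1801.04756, 2018.
\bibitem{LPO} T. Liu, D. Prinster and F. Orabona. Monitoring for shifts at unknown times: parameter-free conditional conformal martingales. arXiv:2610.17343, 2026.
\bibitem{R} A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d.\ models. arXiv:2609.05752, 2026.
\bibitem{SR} A. Saha and A. Ramdas. Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322, 2026.
\bibitem{SRR} J. Shin, A. Ramdas and A. Rinaldo. E-detectors: a nonparametric framework for sequential change detection. arXiv:2203.03532, 2022.
\bibitem{Shi} A. N. Shiryaev. On optimum methods in quickest detection problems. \emph{Theory Probab. Appl.} 8, 1963.
\bibitem{Sie} D. Siegmund. On the asymptotic normality of one-sided stopping rules. \emph{Ann. Math. Statist.} 39, 1968.
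\bibitem{vEH} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{Ver} N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 2023.
\bibitem{Yu} Y. Yu, O. H. Madrid Padilla, D. Wang and A. Rinaldo. A note on online change point detection. \emph{Sequential Anal.} 42, 2023.
\bibitem{ZTM} L. Zhou, V. Y. F. Tan and M. Motani. Second-order asymptotically optimal statistical classification. \emph{Inf. Inference} 9, 2020.
\end{thebibliography}

\appendix

\section{Proofs of the main results}

Throughout the appendices, $\phi(x)=x\log x-x+1$ and $r_k=\E_P[r\mid\Pi_k]$. We write $S_n$ for a sum of $n$ independent copies of $\log r(X)$ with $X\sim Q$. Three auxiliary lemmas are proved in Appendix~\ref{app:aux}.

\subsection{Finite-sample ARL and PFA validity}\label{app:valid}

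\begin{proof}[Proof of Lemma~\ref{lem:evalue}]
Let $\hat p$ be the success frequency in $n$ Bernoulli($p$) trials, and let $Z=n\KL(\mathrm{Ber}(\hat p)\|\mathrm{Ber}(p))$. Chernoff's bound gives $\PP(Z>x)\le2e^{-x}$, so $\E e^{\lambda Z}\le2/(1-\lambda)$ for $0<\lambda<1$.

Reveal the cell counts of one window one at a time. By the chain rule, $m\KL(\hat P|_k\|R|_k)$ is a sum of at most $k-1$ terms, each conditionally of the form $Z$. The other window is independent and is treated likewise. Taking $S=R|_k$ in the definition of $G_k$ gives
\[
\E_R^\infty e^{\lambda G_k}\le\{2/(1-\lambda)\}^{2k-2}.
\]
For $G\ge0$, restricting the integral to $1-\lambda\le1/(1+G)$ shows that
\[
\int_0^1(1-\lambda)^{2k-2}e^{\lambda G}\,d\lambda\ge\frac{e^{G-1}}{(2k-1)(1+G)^{2k-1}} .
\]
At $G=G_k$ the left side has mean at most $4^{k-1}$. Hence
\[
\E_R^\infty E(U,U')\le\sum_{k\ge1}e(2k-1)4^{k-1}16^{-k}=5e/36<1.\qedhere
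\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
On $t\ge s$, the process $M_{s:t}$ increases to a limit $M_{s:\infty}$. This limit is independent of $\cF_{s-1}$ and has mean at most one, by Lemma~\ref{lem:evalue}. Since $\{\tau'\ge s\}\in\cF_{s-1}$, the $s$-delay property follows, and so does
\[
\E_R^\infty D_{\tau'}\le\sum_sw_s\PP_R^\infty(\tau'\ge s).
\]
For $w\equiv1$ this is the e-detector inequality. In that case $D_t\ge t/2$, so $\tau\le\lceil2A\rceil$ and $A\le\E_R^\infty D_\tau\le\E_R^\infty\tau$. For any weights, $D$ is nondecreasing, so Markov's inequality gives $\PP_R^\infty(\tau\le t)\le A^{-1}\sum_{s\le t}w_s$. This proves the remaining claims.
\end{proof}

\subsection{The finite-sample bound}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
In \eqref{eq:windows} take $a=m'/\Delta$, $b=d'/\Delta$ and $u=\Delta\lfloor T/\Delta\rfloor-m'$. Then $2\Delta\le u\le T$, $U\subset[1,T]$ and $U'\subset(T,T+d]$. Each of the $\Delta$ starts in $(u-\Delta,u]$ exceeds $\Delta$, so each uses this pair of windows. Since $\nu_i\ge(i+1)^{-2}$ and $w$ is nonincreasing,
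\begin{equation}\label{eq:pool}
D_{T+d}\ge\frac{\Delta w_T}{2}\Bigl(\log_2\frac{4T}\Delta\Bigr)^{-2}\Bigl(\frac\Delta m\Bigr)^4E(U,U')\ge Ae^{-\beta}E(U,U').
\end{equation}

Put $y=4\beta+4k$, which exceeds $24$. Then $4+4\beta_k\le y+4y\log y\le y^2$, and so
\[
\beta_k-2k\log(4+4\beta_k)\ge\beta .
\]
The function $x-2k\log(4+4x)$ increases on $x\ge2k$, and $\beta_k\ge2k$. Thus $G_k\ge\beta_k$ implies $E(U,U')\ge e^\beta$, and then $\tau\le T+d$ by \eqref{eq:pool}.

Let $m_c,n_c$ be the counts of cell $c$ in the two windows, and let $\rho=d'/(m'+d')$. Substituting the pooled frequencies in the definition of $G_k$ gives
\[
G_k=\sum_{c\in\Pi_k}\max_{0\le\theta_c\le1}
\Bigl\{m_c\log\frac{1-\theta_c}{1-\rho}+n_c\log\frac{\theta_c}\rho\Bigr\}.
\]
The choice $\theta_c=\rho Q(c)/R_{m',d'}(c)$ shows that $G_k\ge\Lambda_k(m',d')$ almost surely. This proves the first inequality.

The densities of $P|_k$ and $Q|_k$ with respect to $R_{m',d'}|_k$ are at most $K$. The second inequality is Markov's inequality for $e^{-\lambda\Lambda_k}$, with Lemma~\ref{lem:mgf} applied to each observation.
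\end{proof}

\subsection{The first-order bound}\label{app:first}

We begin with a reduction used in both asymptotic proofs. If $Tw_T\ge2A$, then $D_T\ge A$ and $\tau\le T$, so the delay bounds are trivial. We may therefore assume $Tw_T<2A$, that is, $TI<2e^B$.

Let $\Delta$ be the least element of $\{1,2,4,\dots\}$ with $\Delta\ge1/I$. Since $I$ is bounded above, $\Delta I=O(1)$. In Theorem~\ref{thm:finite} we then have
\begin{equation}\label{eq:beta}
\beta\le B+O(\log B)+4\log(mI).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Choose $\eta>0$ with $(1+\eps)(1-4\eta)>1$. Fix $k$ with $I_k^\circ\ge(1-\eta)I$ throughout the resolvable set. Then fix $\lambda\in(0,1)$ with $(1-\lambda)(2k+2)^{-\lambda}\ge1-\eta$.

For integers $d\in[B/I,T/k]$, apply Theorem~\ref{thm:finite} with $m=kd$. Here $\Delta/d=O(1/B)$. So eventually, uniformly in $d$, we have $m'\ge(1-\eta)kd$, $d'\ge(1-\eta)d$, $K\le2k+2$, and
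\[
J_k(m',d')\ge(1-\eta)dJ_k(k,1)\ge(1-\eta)dI_k^\circ\ge(1-\eta)^2dI .
\]
By \eqref{eq:beta} and $dI\ge B$, also $\beta_k\le B+O(\log(dI))\le B+\eta dI$. Therefore
\begin{equation}\label{eq:tail}
\PP_{P,Q}^T(\tau>T+d)\le\exp\bigl\{-\lambda[(1-4\eta)dI-B]\bigr\}.
\end{equation}
Taking $d=n_0:=\lfloor(1+\eps)B/I\rfloor$ proves the first claim.

For the ARL detector, $Y=(\tau-T)^+\le2A=2e^B/I$. With $n_1=\lfloor T/k\rfloor$,
\[
\E_{P,Q}^TY\le n_0+\sum_{n_0\le d<n_1}\PP_{P,Q}^T(Y>d)+\frac{2e^B}I\,\PP_{P,Q}^T(Y>n_1).
\]
By \eqref{eq:tail}, the sum is at most $o(1)/(1-e^{-\lambda(1-4\eta)I})=o(1/I)$. The last term is $o(1/I)$ because $n_1I/B\to\infty$. As $\eps$ is arbitrary, the expectation bound follows. For the CADD, divide by $\PP_{P,Q}^T(\tau>T)\ge1-T/A$.
\end{proof}

\subsection{The second-order bound}\label{app:second}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
\emph{Step 1: the centering.} Evaluating \eqref{eq:J} at $R_{m,n}$ gives
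\begin{equation}\label{eq:identity}
J(m,n)=nI-(m+n)\KL(R_{m,n}\|P).
\end{equation}
The same identity holds on $\Pi_k$. Bounding relative entropy by $\chi^2$-divergence, and using data processing, we obtain
\begin{equation}\label{eq:Jbounds}
nI(1-Cn/m)\le J(m,n)\le nI,\qquad J(m,n)-J_k(m,n)\le n(I-I_k).
\end{equation}

The function $J(T,\cdot)$ is concave and vanishes at zero. On $[0,2B/I]$ its chord slopes are therefore at most $I$. They are at least its chord slope on $[2B/I,3B/I]$, which is $(1-o(1))I$ by \eqref{eq:Jbounds}. Thus, uniformly for $0\le y<y'\le2B/I$,
\begin{equation}\label{eq:slope}
J(T,y')-J(T,y)=(1+o(1))I(y'-y).
\end{equation}
It follows that $d_*$ exists, is unique, and satisfies $d_*\sim B/I$. Since $I$ and $\sigma$ are bounded (Lemma~\ref{lem:clt}), it also follows that
\begin{equation}\label{eq:Jdz}
J(T,d_z)=B+z\sigma\sqrt B+o(\sqrt B).
\end{equation}

The bound $0\le Id_*-B=O(B^2/(TI))$ is immediate from \eqref{eq:Jbounds}. For \eqref{eq:dstar}, put $\rho=d_*/(T+d_*)$ and use $\phi(1+x)=x^2/2+O(|x|^3)$ on $[-1,\infty)$. Then \eqref{eq:identity} gives
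\[
Id_*-B=(T+d_*)\,\E_P\phi\bigl(1+\rho(r-1)\bigr)=(T+d_*)\rho^2\bigl\{\chi^2/2+O(\rho I)\bigr\}.
\]
This is \eqref{eq:dstar}, because $\rho\to0$ and $\chi^2\ge I$.

\emph{Step 2: the choice of parameters.} Let $\gamma>1$. Apply Theorem~\ref{thm:finite} with $\Delta$ as in \eqref{eq:beta} and
\[
d=d_z,\qquad m=\min(T,\lceil B\rceil d),\qquad k=\lceil B^{1/(1+\gamma)}\rceil .
\]
Then $mI=O(B^2)$, so $\beta_k\le B+O(k\log B)=B+o(\sqrt B)$. By \eqref{eq:Jbounds}, $J(m,d)\ge J(T,d)-O(1)$. Homogeneity and monotonicity now give
\begin{equation}\label{eq:round}
J(m',d')\ge(1-3\Delta/d)J(m,d)\ge J(T,d)-O(1).
\end{equation}

\emph{Step 3: the loss from binning.} Let $Z=\Lambda(m',d')-\Lambda_k(m',d')$. Changing measure to the i.i.d.\ law $R_{m',d'}$, under which $e^{\Lambda_k}$ has mean one, shows that $\E e^{-Z}\le1$. Hence $\E Z^-\le1$, and \eqref{eq:Jbounds} yields
\[
\E|Z|\le\E Z+2\le d(I-I_k)+2=O(Bk^{-\gamma})+2=o(\sqrt B).
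\]

Combining this with \eqref{eq:Jdz}, \eqref{eq:round} and Theorem~\ref{thm:finite},
\[
\PP_{P,Q}^T(\tau>T+d_z)\le
\PP\left(\frac{\Lambda(m',d')-J(m',d')}{\sigma\sqrt B}<-z+o(1)\right)+o(1).
\]
Since $d'I/B\to1$ and $d'/m'\to0$, Lemma~\ref{lem:clt} shows that the right side tends to $\Phi(-z)$.
\end{proof}

\subsection{Information lower bounds}\label{app:lower}

Let $R$ dominate $P$ and $Q$, and let $Z_t$ be the log-likelihood ratio of $\PP_{P,Q}^t$ to $\PP_R^\infty$ on $\cF_{t+d}$. For $H\in\cF_{t+d}$ and $x\in\mathbb R$,
\begin{equation}\label{eq:com}
\PP_{P,Q}^t(H)\le e^x\PP_R^\infty(H)+\PP_{P,Q}^t(Z_t>x).
\end{equation}
Write $H_t=\{t<\tau'\le t+d\}$. Each outcome belongs to at most $d$ of these events.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under either false-alarm constraint, $\PP_R^\infty(\tau'\le2T)\le2TIe^{-B_0}$ for $R\in\cP$. There are at least $T/B_0$ values of $T'$. So for $d\le2B_0/I\le T$,
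\begin{equation}\label{eq:avg}
\operatorname*{average}_{T'}\ \PP_R^\infty(H_{T'})\le\frac{B_0}T\cdot d\cdot2TIe^{-B_0}\le4B_0^2e^{-B_0}.
\end{equation}
Take $x=B_0-3\log B_0$. The first term of \eqref{eq:com} then has average at most $4/B_0$, and it remains to bound the second.

For (a), take $R=P$ and $d=\lfloor(1-\eps)B_0/I\rfloor$. Then $Z_t$ has the law of $S_d$, and Lemma~\ref{lem:lln} gives $\PP(S_d>x)\to0$.

For (b), take $d=d_z$. Step 1 of Appendix~\ref{app:second} applies with $B_0$ in place of $B$. If $TI/B_0^{3/2}\to\infty$, then $dI=B_0+z\sigma\sqrt{B_0}+o(\sqrt{B_0})$. With $R=P$, Lemma~\ref{lem:clt} gives $\PP(S_d>x)\to\Phi(z)$.

If instead $\cP$ contains the mixtures, take $R=R_{T,d}$. For $t\le T$, let $W$ be an independent sum of $T-t$ independent copies of $\log(dP/dR)$ under $P$. Then $Z_t+W$ has the law of $\Lambda(T,d)$. Since $\E e^{-W}\le1$,
\[
\PP_{P,Q}^t(Z_t>x)\le\PP\bigl(\Lambda(T,d)>x-\log B_0\bigr)+1/B_0 .
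\]
The right side does not depend on $t$. It tends to $\Phi(z)$ by \eqref{eq:Jdz} and Lemma~\ref{lem:clt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
We have $B_j\ge\log N$. In either claim, let $d_j$ be the largest integer delay allowed by the event. Eventually $d_j\le2B_j/I(j)\le2^{j+1}$ for all $j$. Put $p_j=\PP_P^\infty(2^j<\tau'\le2^{j+2})$, so that $\sum_jp_j\le2\alpha$.

Apply \eqref{eq:com} with $R=P$ and $x_j=B_j-2\log B_j$. For fixed $j$, the average over $T$ of its first term is at most
\[
e^{x_j}\frac{d_jp_j}{2^j}\le\frac2{B_j}\cdot\frac{jp_j}\alpha .
\]
The average of this bound over $j$ is at most $8/\log N$.

The second term is $\PP(S_{d_j}>x_j)$. It tends to $0$ in the first claim, by Lemma~\ref{lem:lln}, and to $\Phi(z)$ in the second, by Lemma~\ref{lem:clt}. Both limits are uniform in $j$, because the lemmas hold along arbitrary sequences.
\end{proof}

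\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use a hypercube of perturbations, as in Assouad's method. Put $L=\log A$, and let $K$ be the power of two in $(\sqrt L/4,\sqrt L/2]$. Let $P$ be uniform, and let $f$ equal $3/2$ on the left half of $[0,1]$ and $1/2$ on the right half. Let $\psi_i$ equal $1$ and $-1$ on the two halves of the $i$th cell of $\Pi_K$, and zero elsewhere. For $\xi\in\{-1,1\}^K$, let $Q_\xi$ have density
\[
r=f\cdot\Bigl(1+K^{-1/2}\sum_{i=1}^K\xi_i\psi_i\Bigr).
\]

The law of $r$ under $P$ does not depend on $\xi$, so neither do $I$, $\sigma$ and $d=d_z$. Also $I\to\int f\log f\in(0,1/4)$. The difference $I-I_k$ is at most $1/K$ for $2\le k<2K$, and is zero for $k\ge2K$. Eventually $1/4\le r\le4$, so these pairs form a $1$-smooth set by \eqref{eq:boundedr} below. Moreover $B\sim L$ and $dI=B+z\sigma\sqrt B+o(\sqrt B)$, so eventually $d\ge4L$.

Estimate $\xi_i$ by the sign of $\sum_{t<s\le t+d}\psi_i(X_s)$, breaking ties in a fixed way. Let $F_{t,\xi}$ be the event that at most $K/4$ of the estimates differ from $\xi$.

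Under $\PP^t_{P,Q_\xi}$, every cell receives at least $L/K$ of these $d$ observations, except with probability at most $Ke^{-L/(4K)}\to0$. Given such counts, the errors are independent. By Hoeffding's inequality each has probability at most $e^{-L/(2K^2)}\le e^{-2}<1/4$. Hence $\PP^t_{P,Q_\xi}(F_{t,\xi})\to1$, uniformly in $t$ and $\xi$.

For any fixed data, Hoeffding's inequality shows that $F_{t,\xi}$ holds for at most a fraction $e^{-K/8}$ of the vectors $\xi$. Apply \eqref{eq:com} to $H_t\cap F_{t,\xi}$ with $R=P$ and $x=B+K/16$. Averaging over $\xi$ and $T'$, and using \eqref{eq:avg}, gives
\[
\operatorname*{average}_\xi\ \overline\PP(H_{T'})\le4B^2e^{-K/16}+\PP(S_d>B+K/16)+o(1).
\]
Since $K>\sqrt L/4$ and $\sigma$ is bounded, Lemma~\ref{lem:clt} bounds the upper limit by $\Phi(z-c)$ for some $c>0$. For each $A$, choose a $\xi$ whose probability is at most the average.
\end{proof}

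\section{Proofs for the concrete examples}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $\delta$ be the difference of the means, so $I=\delta^2/2$. As $\delta$ is bounded, $\chi^2=O(I)$. The inequality $|r-1|\le(1+r)|\log r|$ gives $\E_P|r-1|^3=O(|\delta|^3)=O(I)$.

On an interval $c$, the law $Q(\cdot\mid c)$ is the exponential tilt of $P(\cdot\mid c)$ by $\delta$. Every intermediate tilt is a unit-variance Gaussian conditioned on $c$, so its variance is at most $v_c=\min(1,\operatorname{length}(c)^2)$. The two conditional laws therefore have relative entropy at most $Iv_c$.

By the chain rule, the partition of level $l$ satisfies
\[
I-I_k\le I\{4^{-l}+Q(|X|>l)\}=O(4^{-l})\,I .
\]
Since $k=O(l2^l)$, the pairs are $\gamma$-smooth for every $\gamma<2$. Apply Theorem~\ref{thm:second}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
If $1/C\le r\le C$, then
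\begin{equation}\label{eq:boundedr}
\chi^2\le2CI,\qquad\Var_Q(\log r)\ge C^{-2}\Var_Q(r)\ge C^{-3}\chi^2\ge C^{-3}I .
\end{equation}
The first inequality uses $\phi''\ge1/C$ on $(0,C]$. Also $\E_P|r-1|^3\le C\chi^2$. The cells of $\Pi_k$ have length at most $2/k$, so
\[
I-I_k=\E_Q\log(r/r_k)\le\E_P[(r-r_k)^2/r_k]\le C^3(2/k)^\gamma I .
\]
Apply Theorem~\ref{thm:second}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
Suppose that the set is not resolvable. Since $I_k^\circ$ is nondecreasing in $k$, there are $\eta>0$ and pairs $(P_n,Q_n)$, with information $I(n)$, such that
\begin{equation}\label{eq:contra}
I_k^\circ(P_n,Q_n)\le(1-\eta)I(n)\qquad\text{whenever }n\ge k .
\end{equation}
We claim that some subsequence is of one of two types, where $c$ ranges over all cells:
\begin{enumerate}
\item[(i)] $P_n(c)\to P(c)$, $Q_n(c)\to Q(c)$ and $I(n)\to\KL(Q\|P)\in(0,\infty)$;
\item[(ii)] $I(n)\to0$, $P_n(c)\to P(c)$ and $\{Q_n(c)-P_n(c)\}/\sqrt{2I(n)}\to\int_ch\,dP$, where $\E_Ph^2=1$.
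\end{enumerate}

Case (a) is of type (i). In case (b), pass to a subsequence on which both parameters converge. Distinct limits give type (i). If the limits agree, let the normalized difference of the parameters converge to $v$, and let $Y$ be the sufficient statistic. Taylor expansion of the cell probabilities and of the log-partition function gives type (ii), with
\[
h=v^\top(Y-\E_PY)\big/\sqrt{\Var_P(v^\top Y)} .
\]
In case (c), let $\delta_n\to\delta$ and $h_n\to h$ in $L^2(P)$. Since $0\le\phi(1+x)\le x^2$, the variables $\phi(1+\delta_nh_n)/\delta_n^2$ are uniformly integrable. This gives type (i) if $\delta>0$. If $\delta=0$, it gives $I(n)\sim\delta_n^2/2$ and type (ii).

For type (i), lower semicontinuity and \eqref{eq:contra} show that the limit pair has $I_k^\circ\le(1-\eta)I$ for all $k$. But data processing gives $\lim_kI_k^\circ\ge I_l$ for each $l$, and $I_l\uparrow I$. This is a contradiction.

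For type (ii), write relative entropy as a sum of nonnegative terms using $\phi$, and keep the cells with $P(c)>0$. Since $\phi(1+x)\sim x^2/2$ as $x\to0$,
\[
\liminf_n\frac{I_k^\circ(P_n,Q_n)}{I(n)}\ge\Bigl(\frac k{k+1}\Bigr)^2\E_P\bigl(\E_P[h\mid\Pi_k]^2\bigr).
\]
The right side tends to one by martingale convergence, which again contradicts \eqref{eq:contra}.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:mgf}
Let $S,R$ be probability laws with $g=dS/dR\le K$. For $0<\lambda<1$,
\[
\E_Sg^{-\lambda}\le\exp\{-\lambda(1-\lambda)K^{-\lambda}\KL(S\|R)\}.
\]
\end{lemma}
\begin{proof}
Let $f(x)=(1-\lambda)x+\lambda-x^{1-\lambda}$ and $c=\lambda(1-\lambda)K^{-\lambda}$. Both $f$ and $\phi$ vanish at $1$, together with their first derivatives. Also $f''\ge c\phi''$ on $(0,K]$, and $K\ge1$. Hence $f\ge c\phi$ on $[0,K]$, and
\[
\E_Sg^{-\lambda}=1-\E_Rf(g)\le1-c\KL(S\|R).\qedhere
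\]
\end{proof}

\begin{lemma}\label{lem:lln}
Along any sequence with pairs in a resolvable set and $nI\to\infty$, we have $S_n/(nI)\to1$ in probability.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1/4)$, and fix $k$ with $I_k^\circ\ge(1-\eta)I$ throughout the set. Put $g=(k+1)r_k/(k+r_k)$. This is the density of $Q|_k$ with respect to $(kP|_k+Q|_k)/(k+1)$, and $g\le k+1$. By Lemma~\ref{lem:mgf} with a small fixed $\lambda$, a sample from $Q^n$ satisfies $\sum_i\log g(X_i)\ge(1-3\eta)nI$ with probability tending to one.

Jensen's inequality gives $\E_Q[g/r]\le\E_Pg\le1$. Thus $\sum_i\log g(X_i)-S_n\le\eta nI$ with probability at least $1-e^{-\eta nI}$.

As $\eta$ is arbitrary, $W=S_n/(nI)$ satisfies $(1-W)^+\to0$ in probability. Since $\E e^{-S_n}\le1$, we also have $\E W^-\le1/(nI)\to0$. Hence $\E(1-W)^+\to0$. Finally $\E W=1$, so $\E|W-1|=2\E(1-W)^+\to0$.
\end{proof}

\begin{lemma}\label{lem:clt}
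On a $\gamma$-smooth set, $\sigma^2\le C$. Along any sequence in such a set with $nI\to\infty$,
\[
\frac{S_n-nI}{\sigma\sqrt{nI}}\Rightarrow N(0,1).
\]
If also $n/m\to0$, the same limit holds with $\Lambda(m,n)-J(m,n)$ in the numerator.
\end{lemma}
\begin{proof}
For $x\ge0$ we have $x\log^2x\le(x-1)^2$ and $x|\log x|^3\le c_0(x-1)^2$, with a numerical constant $c_0$. The first gives $\sigma^2\le\chi^2/I\le C$. The second gives
\[
n\E_Q|\log r|^3\le c_0CnI=o\bigl((\sigma^2nI)^{3/2}\bigr),
\]
so Lyapunov's theorem applies to $S_n$.

Put $\rho=n/(m+n)$ and $g=dR_{m,n}/dP=1+\rho(r-1)$. Then $\Lambda(m,n)=S_n-\sum_{i\le m+n}\log g(X_i)$. The variance of the last sum is at most
\[
m\E_P\log^2g+n\E_Q\log^2g=(m+n)\E_P[g\log^2g]\le(m+n)\rho^2\chi^2\le C\rho\,nI .
\]
This is $o(nI)$, which proves the second limit.
\end{proof}

\end{document}
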